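\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\IR}{\mathbf{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\pibar}{\overline{\pi}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\partitle}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\begin{center}
{\Large A Sharp Convergence Rate Bound for Langevin Diffusions\\[3pt]
with Unconditional Log-Concave Targets}

\bigskip (Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
Let $\pi$ be a log-concave density on $\IR^d$ which is symmetric in each
coordinate, and let $b/2$ be the smallest of its $d$ marginal densities at
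zero. We prove that the Langevin diffusion
$dX_t=\frac12\nabla\log\pi(X_t)\,dt+dB_t$ has spectral gap at least $b^2/8$,
in every dimension. Equality holds exactly when some coordinate is a Laplace
variable with parameter $b$, independent of the others. For positive $C^1$
targets, we deduce explicit hitting time and total variation bounds from every
starting point.
\end{abstract}

\partitle{Keywords} Langevin diffusion; computable bounds; spectral gap;
log-concavity; Kannan--Lov\'asz--Simonovits inequality.

\section{Introduction}

A convergence bound for a Markov chain Monte Carlo method is most useful when
its value can actually be computed (see e.g.\ Rosenthal, 1995; Jones and
Hobert, 2001). For diffusions, bounds of this kind were developed by Roberts
and Rosenthal (1996), Lund et al.\ (1996), and Roberts and Tweedie (2000).
Roberts and Rosenthal (2016) considered symmetric unimodal targets on $\IR$.
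Under a lower bound on the inward drift, they showed that the time to hit zero
controls the convergence of both the Langevin diffusion and its reflection at
zero. Their argument depends on the ordering of the real line.

Here we consider log-concave targets on $\IR^d$ which are
\emph{unconditional}, i.e.\ symmetric in each coordinate. The coordinates may
be dependent, and no drift or curvature bound is assumed. Write
\[
\lambda(\pi)\;=\;\inf_f\ \frac{\int|\nabla f|^2\,d\pi}{\Var_\pi(f)}\,,
\]
so that the $L^2$ convergence rate (spectral gap) of the diffusion is
$\lambda(\pi)/2$. Let $\pi_i$ be the marginal density of the $i$th coordinate.
Our main result, Theorem~\ref{mainthm}, says that for all such targets
\begin{equation}\label{main}
\lambda(\pi)\;\ge\;\min_{1\le i\le d}\ \pi_i(0)^2 ,
\end{equation}
and it identifies all the cases of equality. Thus, within this class and for
given values of the $\pi_i(0)$, no target converges more slowly than the one
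with independent Laplace coordinates. The true rate is always less than ten
times our bound. For instance, if $\pi(x)\propto\exp(-\|x\|_{3/2}^{1.1})$ on
$\IR^{100}$, then the rate lies between $0.0114$ and $0.113$.

Inequality~\eqref{main} is a sharp form, for unconditional targets, of the
conjecture of Kannan, Lov\'asz and Simonovits (1995) that half-spaces determine
$\lambda(\pi)$ up to a universal factor. Equivalently, that conjecture asserts
that $\lambda(\pi)\ge 1/(C\sigma^2)$, where $\sigma^2$ is the largest variance
of $\pi$ in any direction. For unconditional targets, Klartag (2009) obtained
$C=O(\log^2 d)$. Mikulincer and Zadik (2026) obtained a universal constant,
which they estimate at $10^{12}$ and suggest might be reduced to about $8$. The
general conjecture was then proved by Bizeul et al.\ (2026), Song and Zhang
(2026), and Balasubramanian and Kasiviswanathan (2026). To our knowledge, none
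of the resulting bounds is attained. The case $d=1$ of~\eqref{main} is
classical (see Bobkov, 1999), and the product case follows from it. A sharp
comparison is also known for log-concave targets obtained by multiplying a
symmetric product density by an unconditional, coordinatewise decreasing
function (Barthe and Klartag, 2020, Theorem~17), which amounts to a pointwise
drift condition.

The proof starts with the reflected process. We stretch each coordinate so that
the effect of the reflecting walls becomes curvature of the potential. Changes
of variable or of metric were used for related purposes by Klartag (2013),
Kolesnikov and Milman (2016), and Mikulincer and Zadik (2026); the last of
these also combines a stretch with a Hardy inequality. We then apply the
unknown Poincar\'e inequality to partial derivatives inside Bochner's formula,
in the spirit of Veysseire (2010) and Klartag (2009, 2023). The new ingredients
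are a particular stretch and a particular test function, for which this
argument loses nothing. They are combined through a reversed Cauchy--Schwarz
inequality, a device familiar from the theory of mixed volumes (e.g.\ Shenfeld
and van Handel, 2019).

\section{Assumptions and Hitting Probabilities}

Our standing assumption on the probability density $\pi=e^{-V}$ on $\IR^d$ is:

\begin{itemize}
\item[\textbf{(A1)}]
(i) $V:\IR^d\to(-\infty,\infty]$ is convex and lower semicontinuous;\\
(ii) $V(x_1,\ldots,x_d)=V(|x_1|,\ldots,|x_d|)$ for all $x\in\IR^d$.
\end{itemize}

\noindent
This covers $\pi(x)\propto e^{-\|x\|^\beta}$ for any $\beta\ge1$ and any
unconditional norm, and also the uniform distribution on the unit ball of such
a norm.

Let $\pibar=2^d\,\pi\,\mathbf{1}_{[0,\infty)^d}$ be the folded density, and let
$m_i$ be its $i$th marginal density, which is log-concave and non-increasing on
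$[0,\infty)$. Set
\[
b_i\;=\;m_i(0)\;=\;2\,\pi_i(0),\qquad b\;=\;\min_i b_i,\qquad
\sigma_i^2\;=\;\int x_i^2\,d\pi .
\]
The tail function of $m_i$ is log-concave, with logarithmic derivative $-b_i$
at zero. Hence
\begin{equation}\label{tail}
\pibar\{x: x_i\ge r\}\;\le\;e^{-b_ir},\qquad r\ge0 .
\end{equation}
Together with $m_i\le b_i$, this gives
\begin{equation}\label{variance}
1/3\;\le\;b_i^2\,\sigma_i^2\;\le\;2 .
\end{equation}

We write $\partial_i=\partial/\partial x_i$, and $\|f\|_2$ for the norm in
$L^2(\pi)$. The infimum defining $\lambda(\pi)$ is over
$f\in C_c^\infty(\IR^d)$ with positive variance. By mollifying and cutting off,
it is unchanged if all bounded Lipschitz $f$ are allowed. We shall use the fact
that $\lambda>0$ for every log-concave density (Bobkov, 1999).

All of our results come from the following two inequalities, whose proof is
deferred to Section~\ref{sec-lemma}.

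\begin{lemma}\label{keylem}
Assume (A1), and let $f\in C_c^\infty(\IR^d)$.

\noindent(a) We have
\[
\Var_{\pibar}(f)\;\le\;\sum_{i=1}^d\frac{4}{b_i^2}
\int\big(1-e^{-b_ix_i}\big)^2\,(\partial_if)^2\,d\pibar .
\]
(b) If $f$ vanishes on the hyperplane $\{x_k=0\}$, then
\[
\int\big(1+e^{-2b_kx_k}\big)\,f^2\,d\pibar\;\le\;
\sum_{i=1}^d\frac{4}{b_i^2}\int(\partial_if)^2\,d\pibar .
\]
\end{lemma}

For statements about the diffusion started from a point, we also assume:

\begin{itemize}
\item[\textbf{(A2)}] $V$ is finite and continuously differentiable.
\end{itemize}

\noindent
The drift is then continuous and monotone, so
$dX_t=-\frac12\nabla V(X_t)\,dt+dB_t$ has a unique, non-explosive solution. Its
semigroup $P_t$ corresponds to the closure of the form
$\frac12\int|\nabla f|^2d\pi$ on $C_c^\infty(\IR^d)$. Killing the process when
it leaves an open set $O$ corresponds to using $C_c^\infty(O)$ instead
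(Fukushima et al., 2011).

Since $V$ is convex, the Harnack inequality of Wang (1997) gives
\[
\big(P_uf(y)\big)^2\;\le\;e^{|x-y|^2/u}\,P_u(f^2)(x)
\]
for all bounded measurable $f$, all $x,y\in\IR^d$, and all $u>0$. (See Bakry et
al., 2014, Theorem~5.6.1; the $C^1$ case follows by mollifying $V$.) Divide by
the exponential, integrate over $x$ with respect to $\pi$, and apply Jensen's
inequality. The result is
\begin{equation}\label{smooth}
|P_uf(y)|\;\le\;e^{\ell_y^2/(2u)}\,\|f\|_2,
\qquad\text{where}\quad \ell_y^2=|y|^2+\sum_i\sigma_i^2 .
\end{equation}
By~\eqref{variance}, $\ell_y^2\le|y|^2+2d/b^2$. Define
\[
B(y,t)\;=\;\exp\Big(\frac{b\,\ell_y}{2}-\frac{b^2\,t}{8}\Big),
\]
and let $H_k$ be the first time that the $k$th coordinate of $X_t$ equals zero.

\begin{proposition}\label{hitprop}
Assume (A1) and (A2). Then $\Prob_y(H_k>t)\le B(y,t)$ for every $k$, every
$y\in\IR^d$, and every $t>0$. Consequently, for $1\le s<e^{b^2/8}$,
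\[
\E_y\big(s^{H_k}\big)\;\le\;\frac{s^{4\ell_y/b}}{1-8\,b^{-2}\log s}\,.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{keylem}(b) in each orthant and sum. This shows that
$\int|\nabla f|^2d\pi\ge\frac{b^2}{4}\int f^2d\pi$ for all
$f\in C_c^\infty(\{x_k\ne0\})$. Hence the function $h_t(x)=\Prob_x(H_k>t)$
satisfies $\|h_t\|_2\le e^{-b^2t/8}$.

Let $u=2\ell_y/b$. If $t\le u$, then $B(y,t)\ge1$ and there is nothing to
prove. If $t>u$, then by the Markov property and~\eqref{smooth},
\[
\Prob_y(H_k>t)\;\le\;P_uh_{t-u}(y)\;\le\;
\exp\Big(\frac{\ell_y^2}{2u}-\frac{b^2(t-u)}{8}\Big)\;=\;B(y,t).
\]
Thus $H_k$ is stochastically smaller than $4\ell_y/b$ plus an exponential
variable of rate $b^2/8$, which gives the second claim.
\end{proof}

\partitle{Remark} For the Laplace density $\frac b2e^{-b|x|}$ on $\IR$, the
inward drift is $b/2$, and the hitting time $H$ of zero satisfies
$\E_y(e^{b^2H/8})=e^{b|y|/2}$. So $B(y,t)$ is exactly what Markov's inequality
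gives for this one-dimensional process, started at $\ell_y$.

\partitle{Numerical Example} Let $\pi(x)\propto\exp(-\|x\|_p^\beta)$, with
$1<p<\infty$ and $\beta>1$. A norm on $\IR^d$ with unit ball $K$ satisfies
$\int e^{-\|x\|^\beta}dx=\vol_d(K)\,\Gamma(1+d/\beta)$, so
\[
b\;=\;\frac{\Gamma(1+\frac dp)\ \Gamma(1+\frac{d-1}{\beta})}
{\Gamma(1+\frac1p)\ \Gamma(1+\frac{d-1}{p})\ \Gamma(1+\frac d\beta)}\,.
\]
For $d=100$, $p=3/2$ and $\beta=1.1$, this gives $b\approx0.3022$. If
$|y|\le10$, then $\ell_y\le47.9$, and so $\Prob_y(H_k>t)<0.01$ for all
$t\ge1040$.

\section{Convergence Bounds: Reflected Case}

Let $R_t$ be the vector of absolute values of the coordinates of $X_t$. This is
the Langevin diffusion reflected in the walls of the positive orthant, and its
stationary density is $\pibar$. We write $\Law_y$ for the law of a process
started at $y$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for total variation
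distance.

\begin{proposition}\label{refprop}
Assume (A1) and (A2). Then for all $y\in[0,\infty)^d$ and $t>0$,
\[
\|\Law_y(R_t)-\pibar\|\;\le\;B(y,t).
\]
\end{proposition}

\begin{proof}
Fix a measurable $A\subseteq[0,\infty)^d$, and let
$f(x)=\mathbf 1_A(|x_1|,\ldots,|x_d|)-\pibar(A)$. The unconditional functions
of mean zero form a $P_t$-invariant subspace of $L^2(\pi)$. By
Lemma~\ref{keylem}(a), $P_t$ has norm at most $e^{-b^2t/8}$ on this subspace.
As before, we may assume that $t>u=2\ell_y/b$. Then~\eqref{smooth} gives
\[
|\Prob_y(R_t\in A)-\pibar(A)|\;=\;|P_uP_{t-u}f(y)|
\;\le\;e^{\ell_y^2/(2u)}\,e^{-b^2(t-u)/8}\;=\;B(y,t).\qedhere
\]
\end{proof}

\partitle{Remark} Since $1-e^{-b_ix_i}\le b_ix_i$, Lemma~\ref{keylem}(a) also
contains the inequality
$\Var_{\pibar}(f)\le4\sum_i\int x_i^2(\partial_if)^2d\pibar$ of Klartag (2013),
for targets satisfying (A1). It replaces the weights in that inequality by
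bounded ones, at no cost in the constant.

\section{Convergence Bounds: Unreflected Case}

We now combine the two parts of Lemma~\ref{keylem}. To avoid a clash of
notation, we write $\varpi=3.14159\ldots$ for the circle constant.

\begin{theorem}\label{mainthm}
Assume (A1). Then for all $f\in C_c^\infty(\IR^d)$,
\begin{equation}\label{aniso}
\Var_\pi(f)\;\le\;\sum_{i=1}^d\frac{1}{\pi_i(0)^2}\int(\partial_if)^2\,d\pi .
\end{equation}
Moreover,
\begin{equation}\label{twosided}
\frac{b^2}{4}\;\le\;\lambda(\pi)\;\le\;\varpi^2\,\frac{b^2}{4}\,.
\end{equation}
The upper bound is attained by the uniform distribution on $[-1,1]^d$. The
lower bound is attained if and only if, under $\pi$, some coordinate has
density $\frac b2e^{-b|x|}$ and is independent of the other coordinates.
\end{theorem}

\begin{proof}
Write $f=\sum_Af_A$, where $A$ runs over the subsets of $\{1,\ldots,d\}$, and
$f_A\in C_c^\infty(\IR^d)$ is odd in $x_i$ for $i\in A$ and even in $x_i$ for
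$i\notin A$. By (A1)(ii), functions of different parities are orthogonal in
$L^2(\pi)$. Therefore
\begin{equation}\label{parity}
\Var_\pi(f)=\Var_{\pibar}(f_\emptyset)+\sum_{A\ne\emptyset}\int f_A^2\,d\pibar,
\qquad
\int(\partial_if)^2\,d\pi=\sum_A\int(\partial_if_A)^2\,d\pibar .
\end{equation}
If $k\in A$, then $f_A$ vanishes on $\{x_k=0\}$. So we may apply
Lemma~\ref{keylem}(a) to $f_\emptyset$, and Lemma~\ref{keylem}(b) to every
other $f_A$. Summing gives~\eqref{aniso}, and hence the lower bound
in~\eqref{twosided}.

For the upper bound, choose $k$ with $b_k=b$, and let $G$ be the distribution
function of $\pi_k$. Then $G'\le b/2$, and $G(x_k)$ is uniform on $[0,1]$ under
$\pi$. Thus $f(x)=\cos(\varpi G(x_k))$ has variance $1/2$, while
$\int|\nabla f|^2d\pi\le\varpi^2b^2/8$. For the cube $[-1,1]^d$ we have $b=1$,
and the first non-zero Neumann eigenvalue is $\varpi^2/4$.

If $\pi_k(x)=\frac b2e^{-b|x|}$, then testing with truncations of
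$\sinh(sx_k)$, and letting $s\uparrow b/2$, shows that
$\lambda(\pi)\le b^2/4$. The converse is proved in Section~\ref{sec-equality}.
\end{proof}

As in one dimension, the full process therefore obeys the same bound as the
reflected one.

\begin{proposition}\label{unrefprop}
Assume (A1) and (A2). Then for all $y\in\IR^d$ and $t>0$,
\[
\|\Law_y(X_t)-\pi\|\;\le\;B(y,t).
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{mainthm}, $P_t$ has norm at most $e^{-b^2t/8}$ on all functions
of mean zero. Now repeat the proof of Proposition~\ref{refprop}, with
$f=\mathbf 1_A-\pi(A)$.
\end{proof}

\partitle{Numerical Example} Return to
$\pi(x)\propto\exp(-\|x\|_{3/2}^{1.1})$ on $\IR^{100}$, which is neither a
product nor strongly log-concave. By~\eqref{twosided}, the convergence rate
$\lambda(\pi)/2$ lies between $0.0114$ and $0.113$. By
Proposition~\ref{unrefprop}, $\|\Law_y(X_t)-\pi\|<0.01$ for all $|y|\le10$ and
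$t\ge1040$.

\partitle{Remark} For an unconditional convex body $K$, Theorem~\ref{mainthm}
says that the first non-zero Neumann eigenvalue of $K$ exceeds
\[
\min_i\ \big(\vol_{d-1}(K\cap\{x_i=0\})\,/\,\vol_d(K)\big)^2 .
\]
No larger dimension-free multiple of this quantity would do, because the
marginals of the body $\{\|x\|_1\le d\}$ converge to the Laplace density as
$d\to\infty$.

\partitle{Remark} The number $b_i$ is the ratio of boundary measure to measure
for the half-space $\{x_i>0\}$. So~\eqref{twosided} is Cheeger's inequality
$\lambda\ge h^2/4$, with the infimum over all sets in the isoperimetric
constant $h$ replaced by a minimum over $d$ half-spaces. It cannot be deduced
from Cheeger's inequality. Indeed, for the product Laplace density, the
corresponding ratio for $\{\sum_ix_i>0\}$ tends to $b/\sqrt\varpi<b$ as
$d\to\infty$.

\partitle{Remark} Assumption (A1)(ii) cannot be weakened to $\pi(-x)=\pi(x)$,
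as strongly correlated Gaussians show. Nor can (A1)(i) be weakened to
unimodality, since heavy-tailed targets have $\lambda(\pi)=0$. Under (A1),
\eqref{variance} and~\eqref{twosided} give
$\lambda(\pi)\ge1/(C\max_i\sigma_i^2)$ with $C=12$. We have not determined the
best $C$ in this variance form; the Laplace density shows that it is at
least~$2$. We also do not claim that the dependence of $B(y,t)$ on $d$, through
$\ell_y$, is optimal.

\section{Proof of Lemma~\ref{keylem}}\label{sec-lemma}

\partitle{Step 1: Reductions} Convolve $\pi$ with the $N(0,n^{-1}I)$ density,
multiply by $e^{-|x|^2/(2n)}$, and normalise. The resulting densities satisfy
(A1), and they converge to $\pi$ in $L^1$. Their potentials are smooth, with
Hessians between $n^{-1}I$ and $(n+n^{-1})I$. Their folded marginals
$m_i^{(n)}$ are monotone and converge in $L^1$, so they converge at every small
$r>0$. Log-concavity gives
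\[
m_i^{(n)}(r)\;\le\;m_i^{(n)}(0)\;\le\;m_i^{(n)}(r)^2\big/m_i^{(n)}(2r),
\]
and letting $n\to\infty$ and then $r\downarrow0$ shows that
$m_i^{(n)}(0)\to b_i$. So both inequalities of the lemma pass to the limit.
They are also invariant under rescaling of the individual coordinates.

We may therefore assume that every $b_i=1$, and that $V$ is smooth with
$\epsilon I\le\nabla^2V\le\epsilon^{-1}I$ for some $\epsilon>0$. In particular,
$\pi$ has sub-Gaussian tails. Since $\partial_iV$ vanishes on $\{x_i=0\}$, on
the positive orthant we have
\begin{equation}\label{Sdef}
1+\epsilon x_i\;\le\;S_i\;:=\;1+\partial_iV\;\le\;1+x_i/\epsilon .
\end{equation}
Let $\psi$ be locally absolutely continuous on $[0,\infty)$, with $\psi$ and
$\psi'$ growing at most exponentially at infinity. Since $m_i(0)=1$,
integration by parts in $x_i$ gives
\begin{equation}\label{parts}
\int S_i\,\psi(x_i)\,d\pibar\;=\;\psi(0)+\int_0^\infty(\psi+\psi')\,m_i\,dx .
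\end{equation}

\partitle{Step 2: Stretching the orthant} On $(0,\infty)^d$, define
\[
z_i=\log(e^{x_i}-1),\qquad w_i=1-e^{-x_i},\qquad
D_i=\frac{\partial}{\partial z_i}=w_i\,\partial_i .
\]
Note that $D_iw_i=w_i(1-w_i)$. The map $x\mapsto z$ is a diffeomorphism onto
$\IR^d$. It carries $\pibar$ to the density $\mu=e^{-U}$, where
$U=V-\sum_i\log w_i$. Differentiating,
\begin{equation}\label{Uder}
D_iU=S_iw_i-1,\qquad
D_iD_jU=w_iw_j\,\partial_i\partial_jV+\delta_{ij}\,q_i,\qquad
q_i:=S_i\,w_i(1-w_i).
\end{equation}
Thus the Hessian of $U$ in the $z$ variables is at least
$\operatorname{diag}(q_1,\ldots,q_d)$. In particular $\mu$ is log-concave, so
$\kappa:=\lambda(\mu)>0$.

For the rest of this section, we regard functions of $x$ as functions of $z$
and conversely. Unmarked integrals are with respect to $\pibar$, or
equivalently $\mu$. Put
\[
\En(f,g)=\sum_i\int D_if\,D_ig,\qquad
L=\sum_i\big(D_i^2-(D_iU)\,D_i\big).
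\]
Let $\Dom_0$ be the set of smooth, compactly supported functions of $z$. Let
$\Dom$ be the set of smooth $g$ with $\int g^2+\En(g,g)<\infty$. Multiplying by
cutoff functions shows that $\Dom_0$ is dense in $\Dom$ for this norm. Hence
$\En(g,g)\ge\kappa\Var_\mu(g)$ for all $g\in\Dom$. The function $f$ in the
lemma belongs to $\Dom$, so part (a) will follow once we show that
$\kappa\ge1/4$.

\partitle{Step 3: A test function} Fix a coordinate $i$, and drop the subscript
from $S_i$, $w_i$ and $q_i$. Let $\alpha\in(0,\frac12)$ satisfy
$\alpha(1-\alpha)\le\kappa$, and define
\[
Q(f,g)=\En(f,g)-\alpha(1-\alpha)\int fg,\qquad
\varphi=e^{-\alpha z_i}=\Big(\frac{1-w}{w}\Big)^{\alpha}.
\]
Since $\varphi^2\le x_i^{-2\alpha}$ and $m_i\le1$, we have $\varphi\in\Dom$.
Also $w\varphi\le1$ and $w\varphi^2\le1$, so in particular $Sw\varphi$ is
square integrable. By~\eqref{Uder},
$-L\varphi=\alpha(1-\alpha)\varphi-\alpha Sw\varphi$. Hence
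\[
Q(\varphi,g)\;=\;-\alpha\int Sw\varphi\,g ,
\]
first for $g\in\Dom_0$, and then by density for all $g\in\Dom$. In particular,
$Q(\varphi,\varphi)<0$.

On the other hand, $Q$ is non-negative on functions of mean zero. Given
$g\in\Dom$, choose $c\in\IR$ so that $g-c\varphi$ has mean zero. Then
\[
0\;\le\;Q(g,g)-2c\,Q(\varphi,g)+c^2\,Q(\varphi,\varphi)
\;\le\;Q(g,g)+\frac{Q(\varphi,g)^2}{|Q(\varphi,\varphi)|}\,,
\]
where the second inequality comes from maximising over $c$. That is,
\begin{equation}\label{reverse}
Q(g,g)\;\ge\;-\,\alpha\ \frac{\big(\int Sw\varphi\,g\big)^2}{\int Sw\varphi^2}\,,
\qquad g\in\Dom .
\end{equation}
By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{theta}
Q(g,g)+\theta\int q\,g^2\;\ge\;0\quad\text{for }g\in\Dom_0,
\qquad\text{where}\quad
\theta=\frac{\alpha\int S\,\frac{w}{1-w}\,\varphi^2}{\int Sw\varphi^2}\,.
\end{equation}

\partitle{Step 4: We have $\theta<1$} Both integrals defining $\theta$ are
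linear in $S$, so by~\eqref{parts} they depend only on the marginal $m_i$. For
$x>0$, put $r=e^x-1$, and let $\gamma=1-2\alpha\in(0,1)$. The denominator of
$\theta$ minus its numerator equals $\int S\,\psi(x_i)$, where
$\psi(x)=r^\gamma(e^{-x}-\alpha)$. Here $\psi(0)=0$, and
\[
\psi+\psi'\;=\;\frac{d}{dr}\Big[(1-\alpha)\,r^\gamma-\alpha\,r^{\gamma+1}\Big]
\;=\;(1-\alpha)\Big[\gamma\,r^{\gamma-1}-(1-\gamma)\,r^\gamma\Big].
\]
This is a strictly decreasing function of $x$. By~\eqref{tail}, $m_i$ is
stochastically smaller than the density $e^{-x}$. The two densities are not
equal, since $m_i$ has sub-Gaussian tails. Therefore
\[
\int S\,\psi(x_i)\;=\;\int_0^\infty(\psi+\psi')\,m_i\,dx
\;>\;\int_0^\infty(\psi+\psi')\,e^{-x}\,dx .
\]
For $|a|<1$ we have
$\int_0^\infty r^ae^{-x}dx=\int_0^\infty r^a(1+r)^{-2}dr=\Gamma(1+a)\Gamma(1-a)$.
So the right-hand side equals
\[
(1-\alpha)\Big[\gamma\,\Gamma(\gamma)\,\Gamma(2-\gamma)
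-(1-\gamma)\,\Gamma(1+\gamma)\,\Gamma(1-\gamma)\Big]\;=\;0 ,
\]
and $\theta<1$ as claimed.

\partitle{Step 5: Proof of part (a)} Suppose that $\kappa<1/4$, and choose
$\alpha\in(0,\frac12)$ with $\alpha(1-\alpha)=\kappa$.

Let $g\in\Dom_0$, and let $F=w-\frac12$, so that $D_iF+F^2=\frac14$. Expanding
$\int(D_ig-Fg)^2\ge0$ and integrating by parts gives
$\int(D_ig)^2\ge\int(F\,D_iU-\frac14)\,g^2$. By~\eqref{Uder},
\[
q+F\,D_iU-\tfrac14\;=\;\tfrac14+\tfrac12\,w\,(S-2).
\]
By~\eqref{Sdef}, the last term is non-negative when $x_i\ge1/\epsilon$.
Otherwise it is at least $-w\ge-e^{1/\epsilon}q$. Hence, with
$M=1+e^{1/\epsilon}$,
\begin{equation}\label{far}
Q(g,g)+M\int q\,g^2\;\ge\;\big(\tfrac14-\kappa\big)\int g^2 .
\end{equation}
Since $\theta<1<M$, some convex combination of~\eqref{theta} and~\eqref{far},
with positive weights, has coefficient exactly $1$ in front of $\int qg^2$.
Doing this for each coordinate, we find $\delta>0$ such that
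\begin{equation}\label{gain}
\En(g,g)+\int q_i\,g^2\;\ge\;(\kappa+\delta)\int g^2,
\qquad g\in\Dom_0,\quad 1\le i\le d .
\end{equation}

Now let $h\in\Dom_0$. The integrated Bochner formula, followed by~\eqref{Uder}
and then by~\eqref{gain} with $g=D_ih$, gives
\[
\int(Lh)^2\;=\;\sum_i\En(D_ih,D_ih)+\sum_{i,j}\int(D_iD_jU)\,D_ih\,D_jh
\;\ge\;(\kappa+\delta)\,\En(h,h).
\]
So, for any $g\in\Dom$ of mean zero,
\[
\Big(\int g\,Lh\Big)^2\;=\;\En(g,h)^2\;\le\;
\frac{\En(g,g)}{\kappa+\delta}\,\int(Lh)^2 .
\]
The functions $Lh$ with $h\in\Dom_0$ are dense among the mean-zero elements of
$L^2(\mu)$ (Cordero-Erausquin et al., 2004, Lemma~3). Letting $Lh\to g$, we
obtain $\En(g,g)\ge(\kappa+\delta)\int g^2$. This contradicts the definition of
$\kappa$. Hence $\kappa\ge1/4$, which proves (a).

\partitle{Step 6: Proof of part (b)} Take $i=k$ in Step~3. Since
$\kappa\ge1/4$, inequality~\eqref{reverse} holds for every
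$\alpha\in(0,\frac12)$. Also, \eqref{parts} gives $\int Sw=\int S(1-w)=1$. Put
$g=f$ in~\eqref{reverse}, and let $\alpha\uparrow\frac12$. By dominated
convergence and then the Cauchy--Schwarz inequality,
\begin{equation}\label{critical}
\sum_j\int w_j^2\,(\partial_jf)^2-\frac14\int f^2
\;\ge\;-\frac12\Big(\int S\sqrt{w(1-w)}\,f\Big)^2
\;\ge\;-\frac12\int S(1-w)\,f^2 .
\end{equation}

It remains to pay for the last term, using the part of $\int(\partial_kf)^2$
which has not yet been spent. Since $f$ vanishes on $\{x_k=0\}$, the ratio
$f/w$ is bounded. Expand the inequality
\[
\int(1-w^2)\Big(\partial_kf-\frac{f}{2w}\Big)^2\;\ge\;0 .
\]
The cross term is $-\int\Phi\,\partial_k(f^2)$, where $\Phi=(1-w^2)/(2w)$. We
integrate it by parts in $x_k$. There is no boundary term, because
$\Phi f^2=O(x_k)$. Using $\partial_kw=1-w$, we get
\begin{align*}
\int(1-w^2)\,(\partial_kf)^2
&\;\ge\;\int\Big[\Phi\,\partial_kV-\partial_k\Phi-\frac{1-w^2}{4w^2}\Big]f^2\\
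&\;=\;\int\Big[\Phi\,\partial_kV+\frac{1-w}{2}+\frac{(1-w)^2}{4w^2}\Big]f^2\\
&\;\ge\;\frac12\int S(1-w)\,f^2+\frac14\int e^{-2x_k}f^2 .
\end{align*}
The last line uses $\partial_kV\ge0$, $\Phi\ge(1-w)/2$, and $w\le1$. Adding
this to~\eqref{critical}, and bounding $w_j^2$ by $1$ for $j\ne k$, gives
$\int|\nabla f|^2\ge\frac14\int(1+e^{-2x_k})f^2$. This is (b). \qed

\section{Proof of the Equality Case}\label{sec-equality}

We finish the proof of Theorem~\ref{mainthm}, now assuming only (A1). After a
dilation, we may take $b=1$. Suppose that no coordinate both has density
$\frac12e^{-|x|}$ and is independent of the others. We must show that
$\lambda(\pi)>1/4$.

For a unit vector $v$, let $V_\infty(v)=\lim_{r\to\infty}(V(rv)-V(0))/r$. Then
$V(x+sv)\le V(x)+sV_\infty(v)$ for all $x$ and all $s>0$ (Rockafellar, 1970,
Theorem~8.5). We claim that $V_\infty(v)>1$ for every $v$.

If not, then by symmetry $V_\infty(v)\le1$ for some unit vector $v$ with
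non-negative entries. Thus
\begin{equation}\label{shift}
\pibar(x+sv)\;\ge\;e^{-s}\,\pibar(x),\qquad x\in[0,\infty)^d,\quad s>0 .
\end{equation}
Integrating gives $\pibar\{x: x_i\ge sv_i\text{ for all }i\}\ge e^{-s}$. The
two-dimensional marginal densities are log-concave and hence bounded. So, by
inclusion--exclusion, the left side equals $1-s\sum_ib_iv_i+o(s)$ as
$s\downarrow0$. Hence $\sum_ib_iv_i\le1$. Since every $b_i\ge1$ and $|v|=1$,
the vector $v$ must be a coordinate vector $e_k$ with $b_k=1$. But
then~\eqref{tail} forces equality in~\eqref{shift} for almost every $x$. It
follows that the $k$th coordinate has density $\frac12e^{-|x|}$ and is
independent of the others. We excluded this, so the claim holds.

The sets $\{v: V(rv)-V(0)>r+1\}$ are open in the unit sphere and increase with
$r$. By the claim, they cover the sphere. So one of them, say with $r=r_0$, is
the whole sphere. By convexity, $r\mapsto V(rv)-(1+1/r_0)\,r$ is then
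non-decreasing for $r\ge r_0$. Let $a=1+1/(2r_0)$ and $r_1=2dr_0$. It follows
that $\rho(r)=r^{d-1}e^{-V(rv)}$ satisfies $\int_r^\infty\rho\le\rho(r)/a$, for
all $v$ and all $r\ge r_1$.

Let $g$ be a constant plus an element of $C_c^\infty(\IR^d)$. If $g$ vanishes
on $\{|x|\le r_1\}$, then along each ray
\[
\int g^2\rho\,dr\;=\;\int(g^2)'(r)\Big(\int_r^\infty\rho\Big)\,dr
\;\le\;\frac2a\int|g\,g'|\,\rho\,dr ,
\]
and hence $\|g\|_2\le\frac2a\|\nabla g\|_2$. For general $g$ of this form,
apply this after multiplying by a smooth cutoff which vanishes on
$\{|x|\le r_1\}$ and equals $1$ outside $\Omega=\{|x|\le r_1+1\}$. This gives
\begin{equation}\label{outside}
\|g\|_2\;\le\;\frac2a\,\|\nabla g\|_2+C\,\|g\,\mathbf 1_\Omega\|_2 ,
\end{equation}
with $C$ independent of $g$.

Suppose now that $\lambda(\pi)=1/4$. By~\eqref{parity}, there are functions
$f_n\in C_c^\infty(\IR^d)$, all of the same parity $A$, with $\Var_\pi(f_n)=1$
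and $\|\nabla f_n\|_2\to1/2$. We claim that
$\|(f_n-c_n)\mathbf 1_\Omega\|_2\to0$ for suitable constants $c_n$. If $A$
contains some $k$, then Lemma~\ref{keylem}(b) gives
$\int e^{-2b_k|x_k|}f_n^2\,d\pi\to0$, and we take $c_n=0$. If $A=\emptyset$,
then Lemma~\ref{keylem}(a) gives
\[
\sum_i\int\Big[1-\big(1-e^{-b_i|x_i|}\big)^2\Big](\partial_if_n)^2\,d\pi
\;\longrightarrow\;0 ,
\]
so $\int_\Omega|\nabla f_n|^2d\pi\to0$. The claim then follows from the
Poincar\'e inequality for the restriction of $\pi$ to $\Omega$, which is
log-concave.

Finally, \eqref{outside} with $g=f_n-c_n$ gives
$1\le\|f_n-c_n\|_2\le1/a+o(1)$. This is impossible, since $a>1$. \qed

\section*{References}
\frenchspacing
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

D. Bakry, I. Gentil, and M. Ledoux (2014), Analysis and geometry of Markov
diffusion operators. Springer, Cham.

K. Balasubramanian and S. Kasiviswanathan (2026), A dimension-free bound on the
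Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.

F. Barthe and B. Klartag (2020), Spectral gaps, symmetries and log-concave
perturbations. Bull. Hellenic Math. Soc. {\bf 64}, 1--31.

P. Bizeul, B. Klartag, and J. Lehec (2026), Presenting a proof of the
Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

S.G. Bobkov (1999), Isoperimetric and analytic inequalities for log-concave
probability measures. Ann. Prob. {\bf 27}, 1903--1921.

D. Cordero-Erausquin, M. Fradelizi, and B. Maurey (2004), The (B) conjecture
for the Gaussian measure of dilates of symmetric convex sets and related
problems. J. Funct. Anal. {\bf 214}, 410--427.

M. Fukushima, Y. Oshima, and M. Takeda (2011), Dirichlet forms and symmetric
Markov processes, 2nd ed. De Gruyter, Berlin.

G.L. Jones and J.P. Hobert (2001), Honest exploration of intractable
probability distributions via Markov chain Monte Carlo. Stat. Sci. {\bf 16},
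312--334.

R. Kannan, L. Lov\'asz, and M. Simonovits (1995), Isoperimetric problems for
convex bodies and a localization lemma. Discrete Comput. Geom. {\bf 13},
541--559.

B. Klartag (2009), A Berry--Esseen type inequality for convex bodies with an
unconditional basis. Prob. Theory Rel. Fields {\bf 145}, 1--33.

B. Klartag (2013), Poincar\'e inequalities and moment maps. Ann. Fac. Sci.
Toulouse Math. {\bf 22}, 1--41.

B. Klartag (2023), Logarithmic bounds for isoperimetry and slices of convex
sets. Ars Inveniendi Analytica, Paper No.~4.

A.V. Kolesnikov and E. Milman (2016), Riemannian metrics on convex sets with
applications to Poincar\'e and log-Sobolev inequalities. Calc. Var. Partial
Differential Equations {\bf 55}, Article 77.

R.B. Lund, S.P. Meyn, and R.L. Tweedie (1996), Computable exponential
convergence rates for stochastically ordered Markov processes. Ann. Appl. Prob.
{\bf 6}, 218--237.

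D. Mikulincer and I. Zadik (2026), A dimension-free bound for the isoperimetric
constant of unconditional log-concave measures. arXiv:2609.38295.

G.O. Roberts and J.S. Rosenthal (1996), Quantitative bounds for convergence
rates of continuous time Markov processes. Elec. J. Prob. {\bf 1(9)}, 1--21.

G.O. Roberts and J.S. Rosenthal (2016), Hitting time and convergence rate
bounds for symmetric Langevin diffusions. arXiv:1611.03141.

G.O. Roberts and R.L. Tweedie (2000), Rates of convergence of stochastically
monotone and continuous time Markov models. J. Appl. Prob. {\bf 37}, 359--373.

R.T. Rockafellar (1970), Convex analysis. Princeton University Press.

J.S. Rosenthal (1995), Minorization conditions and convergence rates for Markov
chain Monte Carlo. J. Amer. Stat. Assoc. {\bf 90}, 558--566.

Y. Shenfeld and R. van Handel (2019), Mixed volumes and the Bochner method.
Proc. Amer. Math. Soc. {\bf 147}, 5385--5402.

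Z. Song and X. Zhang (2026), An $O(1)$ bound for the KLS constant.
arXiv:2610.01447v2.

L. Veysseire (2010), A harmonic mean bound for the spectral gap of the
Laplacian on Riemannian manifolds. C. R. Math. Acad. Sci. Paris {\bf 348},
1319--1322.

F.-Y. Wang (1997), Logarithmic Sobolev inequalities on noncompact Riemannian
manifolds. Prob. Theory Rel. Fields {\bf 109}, 417--424.

\end{document}
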